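# Sharp Minimax Asymptotics in Weighted Tensor Product Spaces: a Criterion and Explicit Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function of infinitely many variables from the unit ball of a weighted tensor product space is estimated or detected in Gaussian white noise. Ingster and Stepanova found implicit sharp asymptotics in both problems for analytic functions and the weights $\gamma_j=e^{\mu j}$. We consider exponential smoothness of any order and arbitrary monotone weights growing at least as fast as $\exp(j^\delta)$, $\delta>0$. We prove that these asymptotics hold if and only if $\log\log\gamma_j=o(\sqrt j)$. Sharp asymptotics are also obtained for more slowly growing weights and for finite smoothness. In the basic examples they are made explicit, and the known logarithmic asymptotics are extended and corrected.

**Key words:** minimax estimation, signal detection, weighted tensor product space, counting function, saddle-point approximation.

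**2020 Mathematics Subject Classification:** primary 62G20; secondary 62G05, 62G10.

## 1. INTRODUCTION

Let a function $f\in L_2([0,1]^\infty)$ be observed in Gaussian white noise of intensity $\varepsilon\to0$. In terms of the coefficients $\theta_\ell$ of $f$ in a tensor product basis, the data are
$$X_\ell=\theta_\ell+\varepsilon z_\ell,\qquad z_\ell\overset{i.i.d.}{\sim}\mathcal N(0,1).$$
We assume that $f$ lies in the unit ball of a weighted tensor product space with smoothness sequence $\{\lambda_k\}$ and weights $\{\gamma_j\}$. The objects of study are the minimax quadratic risk $R_\varepsilon^2$ and the minimax total error probability in testing $f=0$.

For $\lambda_k=A|k|^\sigma$ and $\gamma_j=j^\rho$, sharp asymptotics are due to Ingster and Suslina [9]. See [11] for adaptive detection, [5] for regression, and [10] for unweighted spaces of growing dimension. The closest work to ours is that of Ingster and Stepanova [7], whose results are of three kinds.

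- For $\lambda_k=e^{\lambda|k|}$ and $\gamma_j=e^{\mu j}$, they obtain sharp asymptotics in an implicit form. Finding an explicit form is left open.
- For $\lambda_k=e^{\lambda|k|^\alpha}$ and $\gamma_j=e^{\mu j^\beta}$, they give refined logarithmic asymptotics under the restriction $\beta>1/2$.
- When one sequence is exponential and the other is polynomial, they find the leading term of the logarithmic asymptotics.

The underlying counting problem also appears in approximation theory, where the results are order bounds and tractability criteria; see [3], [12], [13].

Our main result, Theorem 1, determines when the sharp asymptotics of [7, Th. 3] are true. Suppose only that $\log\lambda_k\asymp k^\alpha$ and that $\log\gamma_j\ge j^\delta$ for large $j$. Then the formulas for estimation and for detection are each equivalent to
$$\log\log\gamma_j=o(\sqrt j),\qquad j\to\infty.\tag{1}$$
In particular, they hold for all $\alpha,\beta>0$. The theorem also gives sharp asymptotics for three further classes of spaces, which include both mixed cases. Theorems 2–4 evaluate the answers. They provide the explicit formula left open in [7], and they correct the constant in [7, Th. 2] and the remainders in [7, Ths. 1, 2].

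The use of exponentially tilted measures on the index set is taken from [7], [9], [10]. Our local limit theorem uses the band-limited majorants familiar from the Wiener–Ikehara theorem [14] and a subadditivity device of Halász [4]. The necessity of (1) is reduced to showing that certain limit laws cannot have an exact saddle-point approximation. Questions of this type go back to Daniels [2], whose classification we do not use.

Sections 2 and 3 contain the setting and the tools. Theorem 1 is proved in Section 4, and the examples are treated in Section 5. The lemmas are proved in Appendices I–IV.

## 2. STATEMENT OF THE PROBLEMS

### 2.1. Weighted Tensor Product Spaces. Examples

Let $1<\lambda_1\le\lambda_2\le\dots$ and $1\le\gamma_1\le\gamma_2\le\dots$ tend to infinity, and put $\lambda_{-k}=\lambda_k$. The index $\ell=(l_1,l_2,\dots)$ runs over the integer sequences with finitely many nonzero terms. The unit ball is
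$$\mathcal F=\Big\{f:\ \sum_\ell c_\ell^2\theta_\ell^2\le1\Big\},\qquad c_\ell=\prod_{j:\,l_j\ne0}\gamma_j\lambda_{l_j}.$$
We consider four classes of spaces. All parameters are positive, and $A>1$.

**(C1)** $\log\lambda_k\asymp k^\alpha$, and $\log\gamma_j\ge j^\delta$ for large $j$.

**(C2)** $\log\lambda_k\asymp k^\alpha$, and $(\log j)^{1+\delta}\le\log\gamma_j\le j^{o(1)}$ for large $j$.

**(C3)** $\gamma_j=j^\rho$, and $\sum_{k\ge1}\lambda_k^{-h}<\infty$ for some $h<1/\rho$.

**(C4)** $\lambda_k=A|k|^\sigma$, and $\sum_j\gamma_j^{-h}<\infty$ for some $h<1/\sigma$.

The examples are numbered as in [7].

| Example | $\lambda_k$, $k\ge1$ | $\gamma_j$ | Class |
|---|---|---|---|
| 1 | $e^{\lambda k}$ | $e^{\mu j}$ | (C1), with (1) |
| 2 | $e^{\lambda k^\alpha}$ | $e^{\mu j^\beta}$ | (C1), with (1) |
| 3 | $Ak^\sigma$ | $j^\rho$ | (C3) if $\rho<\sigma$, (C4) if $\rho>\sigma$ |
| 4 | $e^{\lambda k}$ | $j^\rho$ | (C3) |
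| 5 | $Ak^\sigma$ | $e^{\mu j}$ | (C4) |

Example 3 is the subject of [9], and nothing new is claimed for it.

### 2.2. Estimation and Detection

Put
$$R_\varepsilon^2=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f\|\hat f-f\|_2^2,\qquad
\gamma_\varepsilon(r)=\inf_\psi\Big(\mathbf E_0\psi+\sup_{f\in\mathcal F,\ \|f\|_2\ge r}\mathbf E_f(1-\psi)\Big),$$
where the infima are over all estimators and all tests. A separation rate is a family $r_\varepsilon^*$ such that $\gamma_\varepsilon(r_\varepsilon)\to0$ when $r_\varepsilon/r^*_\varepsilon\to\infty$, and $\gamma_\varepsilon(r_\varepsilon)\to1$ when $r_\varepsilon/r^*_\varepsilon\to0$.

Throughout, $L=\log(1/\varepsilon)$, $\Phi$ is the standard normal distribution function, and $\zeta$ is the Riemann zeta function. The positive constants $c,C$ may depend on the two sequences and may change from line to line.

## 3. BASIC ELEMENTS OF THE STUDY

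### 3.1. Counting Function

Let $N(t)=\operatorname{card}\{\ell:c_\ell\le t\}$. We use the following known bounds; see [7, Appendices I, II] and [8]. For $t\ge1$,
$$\Big(\frac1{\varepsilon^2N(t)}+\pi^2t^2\Big)^{-1}\le R_\varepsilon^2\le\varepsilon^2N(t)+t^{-2}.\tag{2}$$
If $t=t_\varepsilon\to\infty$ and $u=r_\varepsilon^2/(\varepsilon^2\sqrt{2N(t)})$, then
$$\begin{aligned}
\gamma_\varepsilon(r_\varepsilon)&\ge2\Phi(-u/2)+o(1)&&\text{if } tr_\varepsilon\le1,\\
\gamma_\varepsilon(r_\varepsilon)&\le2\Phi\big(-(1-K^{-2})u/2\big)+o(1)&&\text{if } tr_\varepsilon\ge K>1.
\end{aligned}\tag{3}$$

### 3.2. Probability Measures

Set $g_j=\log\gamma_j$ and
$$G=G(h)=2\sum_{k\ge1}\lambda_k^{-h},\qquad w=\log G,\qquad Z(h)=\log\sum_\ell c_\ell^{-h}=\sum_j\log(1+Ge^{-hg_j}).$$
The function $Z$ is finite for $h>h^*$, where $h^*=0$ under (C1) and (C2), $h^*=1/\rho$ under (C3), and $h^*=1/\sigma$ under (C4). In each case $Z(h)\to\infty$ as $h\downarrow h^*$.

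Under the measure $\mathbf P_h(\ell)=c_\ell^{-h}e^{-Z(h)}$, the variable $S=\log c_\ell$ has the law of $\sum_jY_j$, where $Y_j=B_j(g_j+\xi_j)$. All the $B_j$ and $\xi_j$ are independent. The $B_j$ are Bernoulli variables with
$$\mathbf P(B_j=1)=p_j=1-q_j=(1+e^{hg_j-w})^{-1}.$$
The $\xi_j$ are copies of $\xi=\log\lambda_k$, where $k\ge1$ is drawn with probability $2\lambda_k^{-h}/G$.

Let $J=\sum_jp_j$ be the mean number of active variables. From $Y_j-\mathbf EY_j=B_j(\xi_j-\mathbf E\xi)+(B_j-p_j)(g_j+\mathbf E\xi)$ we get
$$s^2:=Z''(h)=\operatorname{Var}S=J\operatorname{Var}\xi+\sum_jp_jq_j(g_j+\mathbf E\xi)^2,\tag{4}$$
$$|Z'''(h)|\le\Lambda:=\sum_j\mathbf E|Y_j-\mathbf EY_j|^3\le4J\,\mathbf E|\xi-\mathbf E\xi|^3+4\sum_jp_jq_j(g_j+\mathbf E\xi)^3.\tag{5}$$
Denote the characteristic functions of $\xi$, $Y_j$, $S$ by $\chi$, $\varphi_j$, $\varphi$. Then
$$|\varphi_j|\le q_j+p_j|\chi|\le\exp\{-p_j(1-|\chi|)\}.\tag{6}$$

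Put $k(x)=e^{-x}\mathbb I\{x\ge0\}$. The link with the counting function is
$$h\,\mathbf Ek\big(h(y-S)\big)=hN(e^y)e^{-hy-Z(h)}.\tag{7}$$
The left-hand side is the density of $S+\mathcal E/h$, where $\mathcal E$ is an independent standard exponential variable.

The function $-Z'$ decreases from $\infty$ to $0$. Hence for $t>1$ we may define the saddle-point approximation
$$\widetilde N(t)=\frac{e^{Z(h)+hH}}{\sqrt{2\pi}\,hs},\qquad\text{where } -Z'(h)=H=\log t.$$
Here $h$ minimizes $Z(h)+hH$, and $h\downarrow h^*$ as $t\to\infty$.

## 4. SHARP OPTIMALITY: GENERAL CASE

### 4.1. A Local Limit Theorem and Its Converse

**Lemma 1.** *Let $M=M(h)$ satisfy $\Lambda\le Ms^2$. Suppose that, as $h\downarrow h^*$, we have $hs\to\infty$, $M/s\to0$, and for every $K>0$,*
$$\sum_{n\ge1}\sup\big\{|\varphi(v)|^{1/2}:\ n/(4M)\le v\le Kh\big\}\to0,\tag{8}$$
*where $\sup\emptyset=0$. Then*
$$N(xt)\sim x^{h^*}\widetilde N(t),\qquad t\to\infty,\quad\text{for every }x>0.\tag{9}$$

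For (C1) and (C2) the required estimates are as follows.

**Lemma 2.** *Assume (C1) or (C2), and put $\omega=4\log\big(h^{-1}G\sum_j\gamma_j^{-h/2}\big)$. As $h\to0$,*
$$G\asymp h^{-1/\alpha},\quad\mathbf Ee^{h\xi/2}\le C,\quad\operatorname{Var}\xi\asymp h^{-2},\quad1-|\chi(v)|\ge c_K(v/h)^2\ \text{ for }|v|\le Kh,\tag{10}$$
$$\sum_{j:\,hg_j>\omega}p_je^{hg_j/4}\le h,\qquad h^2s^2\ge cJ,\qquad\Lambda\le C\omega s^2/h.\tag{11}$$
*Under (C1), moreover, $\omega\asymp w\asymp\log(1/h)$ and*
$$\frac d{dH}\log\widetilde N(e^H)=O(hw),\tag{12}$$
*so that $\widetilde N$ is slowly varying.*

The next lemma is the converse statement.

**Lemma 3.** *Assume (C1). If $N(t)\sim\widetilde N(t)$, then (1) holds.*

Lemmas 1 and 2 are proved in Appendix II, and Lemma 3 in Appendix III.

### 4.2. Main Result

For $\nu=2,4$, let $T_\nu=T_\nu(\varepsilon)$ be the largest root of the balance equation
$$\varepsilon^\nu T^\nu\widetilde N(T)=1.$$
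If (9) or (12) holds, this root exists for small $\varepsilon$ and tends to infinity. Put $P(0)=1$, $Q(0)=1/2$, and for $h>0$,
$$P(h)=\frac1{1+h}\Big(\frac{(1+h)(2+h)}h\Big)^{h/(2+h)},\qquad Q(h)=\frac{2+h}{4+h}\Big(\frac h{4+h}\Big)^{h/2}.$$
The sharp asymptotics in question are
$$R_\varepsilon^2\sim P(h^*)\,T_2^{-2}\tag{13}$$
and, for every positive family $r_\varepsilon\to0$,
$$\gamma_\varepsilon(r_\varepsilon)=2\Phi(-u_\varepsilon/2)+o(1),\qquad u_\varepsilon^2=Q(h^*)(r_\varepsilon T_4)^{4+h^*}.\tag{14}$$
For $h^*=0$, with $n_\nu=\widetilde N(T_\nu)$, they become
$$R_\varepsilon^2\sim\varepsilon^2n_2,\qquad u_\varepsilon^2=\frac{r_\varepsilon^4}{2\varepsilon^4n_4}.\tag{15}$$
These are the formulas proved for Example 1 in [7, Th. 3].

**Lemma 4.** *Relation (9) implies (13) and (14). Under (C1), each of (13) and (14) implies $N(t)\sim\widetilde N(t)$.*

The proof is given in Appendix I. We can now state the main result.

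**Theorem 1.** *(a) Under (C1), the following are equivalent: condition (1); the relation $N(t)\sim\widetilde N(t)$; the asymptotics (13); the asymptotics (14).*

*(b) Under each of (C2), (C3), (C4), relations (9), (13) and (14) hold.*

*Proof.* By Lemmas 3 and 4, it remains to check the assumptions of Lemma 1 in four cases. Constants may depend on $K$.

*Class (C1) with condition (1), and class (C2).* We first show that
$$J/\omega^2\to\infty.\tag{16}$$
For small $h$ we have $w\ge1$, so $J\ge\frac12\operatorname{card}\{j:g_j\le1/h\}$. Under (1) this gives $J/\log^2(1/h)\to\infty$, which is (16). Under (C2) it shows that $J$ grows faster than any power of $1/h$. Also, in that case $hg_j/2\ge2\log j$ when $\log j\ge(4/h)^{1/\delta}$. Thus $\omega=O(h^{-1/\delta})$, and (16) holds again.

Take $M=C\omega/h$. By (11) and (16), $hs\to\infty$ and $M/s\to0$. By (6) and (10), $|\varphi(v)|\le\exp(-cJv^2/h^2)$ for $|v|\le Kh$. The sum in (8) is therefore at most $\sum_{n\ge1}\exp(-cJn^2/\omega^2)\to0$.

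*Class (C3).* Put $\eta=h-h^*$. The moments of $\xi$ are bounded, $G\asymp1$, and $p_j=Gj^{-1-\rho\eta}+O(j^{-2})$. By (4) and (5), $s^2\asymp\eta^{-3}$ and $\Lambda=O(\eta^{-4})$. Take $M=C/\eta$; then $hs\to\infty$ and $M/s\to0$.

Apply $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ with $z=p_j(e^{ivg_j}\chi(v)-1)$. For $1/(4M)\le v\le Kh$ this gives
$$\log|\varphi(v)|\le-G\big(\zeta(\rho h)-|\zeta(\rho h-i\rho v)|\big)+C=-\frac G\rho\Big(\frac1\eta-\frac1{|\eta-iv|}\Big)+O(1)\le-\frac c\eta.$$
The sum in (8) has $O(1/\eta)$ nonzero terms, so it tends to zero.

*Class (C4).* Again put $\eta=h-h^*$. The only singularity of $G(z)=2A^{-z}\zeta(\sigma z)$ is a simple pole at $h^*$. Hence $G\asymp1/\eta$, $J\to\infty$, $\operatorname{Var}\xi\sim\eta^{-2}$, $\mathbf E\xi^3=O(\eta^{-3})$, and
$$\chi(v)=\frac{G(h-iv)}{G(h)}=\frac\eta{\eta-iv}+O(\eta),\qquad|v|\le Kh.$$
The summability assumption gives $\sum_{g_j>1/\eta}p_jg_j^3\le CGe^{-c/\eta}\to0$. By (4) and (5), $s^2\ge cJ/\eta^2$ and $\Lambda\le Cs^2/\eta$. Take $M=C/\eta$; then $hs\to\infty$ and $M/s\to0$.

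If $n/(4M)\le v\le Kh$, then $\eta\le C/n$ and $|\chi(v)|\le\min(1-c,C/n)$. Also $q_j\le C\eta\le C/n$ for $j\le4$. Use the first bound in (6) for $j\le4$ and the second for $j>4$. This gives $|\varphi(v)|\le Cn^{-4}e^{-cJ}$, and (8) follows. □

**Remark 1.** The threshold (1) has the following informal meaning. Activating one more variable shifts $S$ by about $w/h$. The frequencies of the $J$ active variables spread $S$ over a range $\sqrt J/h$. The shifts are smoothed out when $J\gg w^2$, and this is (1). For instance, with $\lambda_k=e^{|k|}$ and $\gamma_j=\exp\exp(j^a)$, Theorem 1 shows that (15) holds exactly when $0<a<1/2$. We do not determine what replaces (15) when (1) fails.

## 5. SHARP AND RATE OPTIMALITY: EXAMPLES

### 5.1. Sharp and Refined Log-Asymptotics: Example 2

Let
$$F(h)=\int_0^\infty\log\big(1+G(h)e^{-\mu hx^\beta}\big)\,dx-\frac12\log G(h).$$
The following lemma is proved in Appendix IV.

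**Lemma 5.** *In Example 2, as $h\to0$,*
$$Z(h)=F(h)+o(1)=\frac\beta{1+\beta}\,\frac{w^{1+1/\beta}}{(\mu h)^{1/\beta}}\big(1+O(w^{-2})\big),\qquad-hZ'\sim\frac Z\beta,\qquad h^2Z''\sim\frac{1+\beta}{\beta^2}Z.$$

It allows us to replace the balance equation by a one-dimensional minimum.

**Theorem 2.** *In Example 2, for all $\alpha,\beta,\lambda,\mu>0$, the sharp asymptotics (15) hold with*
$$n_\nu\sim\sqrt{\frac\beta{2\pi\Psi_\nu}}\;e^{\Psi_\nu},\qquad\Psi_\nu=\min_{0<h\le1}\frac{F(h)+hL}{1+h/\nu}.\tag{17}$$
*Moreover, with $D=((1+\beta)L/\mu)^{1/(1+\beta)}$, each of $2\log(R_\varepsilon/\varepsilon)$ and $4\log(r_\varepsilon^*/\varepsilon)$ equals*
$$\frac D\alpha\Big\{\beta\log D-\log\log D+\log\frac{\alpha\mu\,(2\Gamma(1+1/\alpha))^\alpha}{\beta\lambda}+o(1)\Big\}.\tag{18}$$

*Proof.* Let $\Psi$ be the minimum in (17) with $Z$ in place of $F$. Both minima are $o(L)$, so both minimizers tend to zero. Hence $\Psi=\Psi_\nu+o(1)$.

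Let $h$ be the minimizer for $\Psi$ and put $H=-Z'(h)$. The stationarity condition is
$$\Psi=Z(h)+hH=\nu(L-H).$$
Consider the function $y\mapsto\nu(y-L)+\log\widetilde N(e^y)$. At $y=H$ it equals $-\log(\sqrt{2\pi}hs)$, which is negative and $O(w)$. For $y\ge H$ its derivative is $\nu+O(hw)$ by (12). Thus $0\le\log T_\nu-H\le Cw$. Using (12) again,
$$n_\nu=\widetilde N(e^H)\,e^{O(hw^2)}\sim\frac{e^\Psi}{\sqrt{2\pi}\,hs}.$$
Lemma 5 gives $\Psi\sim(1+1/\beta)Z$ and $h^2s^2\sim\Psi/\beta$. Together with Theorem 1 this proves (17).

Next, $L\sim H\sim Z/(\beta h)$, which means that
$$w/(\mu h)\sim D^\beta.\tag{19}$$
Since $G\sim2\Gamma(1+1/\alpha)(\lambda h)^{-1/\alpha}$, we get $w\sim(\beta/\alpha)\log D$. Substituting this in (19) gives $w=w_0+o(1)$, where
$$w_0=\frac1\alpha\log\frac{\alpha\mu D^\beta}{\beta\lambda\log D}+\log\big(2\Gamma(1+1/\alpha)\big).$$
For every family $h'\sim h$, Lemma 5 now yields
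$$\frac{Z(h')+h'L}{1+h'/\nu}=\frac\beta{1+\beta}\,\frac{w_0^{1+1/\beta}}{(\mu h')^{1/\beta}}+h'L+o(D).$$
The sum of the first two terms on the right has minimum $Dw_0$, attained at $h_0=w_0/(\mu D^\beta)\sim h$. Taking $h'=h$ and $h'=h_0$ gives $\Psi=Dw_0+o(D)$. Since $R_\varepsilon\sim\varepsilon n_2^{1/2}$ and $r^*_\varepsilon\asymp\varepsilon n_4^{1/4}$, we obtain (18). □

**Remark 2.** By (18),
$$\log(R_\varepsilon/\varepsilon)\sim\frac{\beta\,L^{1/(1+\beta)}\log L}{2\alpha(1+\beta)^{\beta/(1+\beta)}\mu^{1/(1+\beta)}}.$$
Theorem 2 of [7] has $\beta^2$ in the numerator instead of $\beta$. The extra factor arises in passing from (82) to (47) there, where $\log\big((\mu h)^{-1/\beta}\big)$ is replaced by $\log(1/h)$. Also, the term $D\log\log D$ in (18) is of larger order than the remainder $O(L^{1/(1+\beta)})$ stated in Theorems 1 and 2 of [7]. It has to be included even when $\alpha=\beta=1$.

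### 5.2. Explicit Sharp Asymptotics: Example 1

Put $z=\frac12\log(8\mu L/\lambda^2)$ and
$$y=z+\sum_{n=1}^\infty\frac{(-1)^n}{2^nn!}\,\frac{d^{n-1}}{dz^{n-1}}\log^n\Big(z^2+2z+\frac{\pi^2}3\Big).\tag{20}$$
Lagrange's theorem [18, §7.32] states the following. If $g$ is analytic on a closed disc centred at $z$, and $|g|$ is smaller than the radius on its boundary, then $y=z+g(y)$ has exactly one root in the disc. This root equals $z+\sum_{n\ge1}(g^n)^{(n-1)}(z)/n!$.

For large $z$ the theorem applies with radius $z/2$ to $g(y)=-\frac12\log(y^2+2y+\pi^2/3)$. So for small $\varepsilon$ the series (20) converges to the positive root of
$$e^{2y}\big(y^2+2y+\pi^2/3\big)=8\mu L/\lambda^2.\tag{21}$$

**Theorem 3.** *In Example 1 the sharp asymptotics (15) hold with*
$$n_\nu\sim\frac1y\sqrt{\frac\mu{\pi\lambda}}\,\exp\Big\{\frac{y^2+y+\pi^2/3}\mu\Big(\frac{\lambda e^y}2-\frac1\nu\Big)-y-\frac{\lambda(y+1)}{2\mu}\Big\},$$
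*where $y$ is given by (20).*

*Proof.* Splitting the integral in $F$ at $w/(\mu h)$ and expanding the logarithm gives
$$F(h)=\frac1{\mu h}\Big(\frac{w^2}2+\frac{\pi^2}6-\frac1G+O(G^{-2})\Big)-\frac w2.$$
Here $G=2/(e^{\lambda h}-1)$. With $x=\log(2/(\lambda h))$ we have $w=x-\lambda h/2+O(h^2)$. Therefore
$$F(h)+hL=\Omega(x)-\frac{(\lambda+\mu)x+\lambda}{2\mu}+o(1),\qquad\Omega(x)=\frac{\lambda e^x}{4\mu}\Big(x^2+\frac{\pi^2}3\Big)+\frac{2L}\lambda e^{-x}.$$
By (21), $\Omega'(y)=0$ and $\Omega(y)=\lambda e^y(y^2+y+\pi^2/3)/(2\mu)$. By (19), the minimizer for $\Psi$ corresponds to $x=y+o(1)$.

Uniformly in $|x-y|\le1$, the function being minimized equals $\Omega(x)-\Omega_1(x)+o(1)$, where
$$\Omega_1(x)=\frac{(\lambda+\mu)x+\lambda}{2\mu}+\frac{2e^{-x}\Omega(x)}{\lambda\nu}.$$
On this interval $\Omega''\ge cy^2e^y$ and $|\Omega_1'|\le Cy^2$. So the minimum of $\Omega-\Omega_1$ differs from its value at $y$ by $O(y^2e^{-y})$. Hence $\Psi_\nu=\Omega(y)-\Omega_1(y)+o(1)$, and $2\pi\Psi_\nu\sim\pi\lambda y^2e^y/\mu$. Substitution in (17) completes the proof. □

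### 5.3. Explicit Sharp Asymptotics: Examples 4 and 5

Put $L_\nu=\nu L/(\nu+h^*)$. In view of (13) and (14), it suffices to evaluate $T_\nu$.

**Theorem 4.** *(a) Under (C3), in particular in Example 4, let $b=G(1/\rho)/\rho$ and*
$$\Xi(H)=\frac{\rho\,b^{1/4}e^{G'(1/\rho)/\rho}}{2\sqrt\pi\,\Gamma(1+\rho b)}\,\frac{e^{2\sqrt{bH}}}{H^{3/4}}.$$
*Then (13) and (14) hold with $T_\nu^{-(\nu+h^*)}\sim e^{-2b/(\nu+h^*)}\varepsilon^\nu\,\Xi(L_\nu)$.*

*(b) In Example 5, let $a=\mu/\sigma$ and $b=2/(\sigma A^{1/\sigma})$. Let $x_H=a^{-1}W(abe^{-a/2}H)$, where $W$ is the Lambert function, and*
$$\vartheta(x)=\frac{\sum_{n\in\mathbf Z}e^{-a(n-x)^2/2}}{\prod_{j\ge1}(1-e^{-aj})},\qquad\Xi(H)=\frac{\sigma\sqrt{x_H}\,\vartheta(x_H)}{\sqrt{2\pi}\,H}\,e^{ax_H^2/2+x_H}.$$
*Then (13) and (14) hold with $T_\nu^{-(\nu+h^*)}\sim\varepsilon^\nu\,\Xi(L_\nu)$.*

*Proof.* Put $\eta=h-h^*$. In both cases we show that $\widetilde N(t)\sim t^{h^*}\Xi(\log t)$ and then solve the balance equation.

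(a) The difference $Z(h)-G(h)\zeta(\rho h)$ is analytic near $h^*$. By the Weierstrass product for $\Gamma$, its value at $h^*$ is $-\log\Gamma(1+\rho b)-\gamma_E\rho b$, where $\gamma_E$ is Euler's constant. This gives the Laurent expansion
$$Z(h)=b/\eta+c_0+O(\eta),\qquad c_0=G'(1/\rho)/\rho-\log\Gamma(1+\rho b).$$
Therefore $H=b/\eta^2+O(1)$, $Z+\eta H=2\sqrt{bH}+c_0+o(1)$, and $s^2\sim2b^{-1/2}H^{3/2}$. The formula for $\widetilde N$ follows.

At $H=\log T_\nu$ the balance equation gives $H+2\sqrt{bH}/(\nu+h^*)=L_\nu+O(\log L)$. Thus $\sqrt H=\sqrt{L_\nu}-\sqrt b/(\nu+h^*)+o(1)$, which proves (a).

(b) Write $\eta=be^{-a(x+1/2)}$, so that $w=a(x+1/2)+O(\eta)$. By Jacobi's triple product identity,
$$Z(h)=\sum_{j\ge1}\log\big(1+e^{ax-a(j-1/2)}\big)+O(\eta x^2)=\frac{ax^2}2+\log\vartheta(x)+o(1).$$
The convex function $ax^2/2+bHe^{-a(x+1/2)}$ has its minimum $ax_H^2/2+x_H$ at $x_H$. Its second derivative tends to infinity uniformly on $|x-x_H|\le1$. Since $\log\vartheta$ is smooth and periodic, the saddle point satisfies $x=x_H+o(1)$. Hence
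$$Z+\eta H=ax_H^2/2+x_H+\log\vartheta(x_H)+o(1),\qquad\eta\sim x_H/H.$$
In (4), $J=x+O(1)$ and the second sum is $O(\eta^{-2})$. So $s\sim H/\sqrt{x_H}$, and the formula for $\widetilde N$ follows.

Finally, $\log T_\nu=L_\nu+O(\log^2L)$ and $(\log\Xi)'(H)=O(H^{-1}\log H)$. Hence $\Xi(\log T_\nu)\sim\Xi(L_\nu)$. □

**Remark 3.** The function $\Xi$ in (a) has the shape of Oppenheim's formula for unordered factorizations [15]. The periodic factor in (b) resembles the one in Mahler's partition problem [1].

## APPENDIX I: ESTIMATION AND DETECTION PROBLEMS

*Proof of Lemma 4.* The direct part is a standard calculation. The function $\gamma_\varepsilon(r)$ is monotone in $r$, so it suffices to prove (14) along sequences for which $r_\varepsilon T_4$ has a finite positive limit.

Let $h^*=0$. Use $t=T_2/K$ and $t=KT_2$ in (2), and $t=1/r_\varepsilon$ and $t=K/r_\varepsilon$ in (3). Applying (9) and letting $K\to\infty$ gives (13) and (14).

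Now let $h^*>0$, and write $h$ for $h^*$ in the next two calculations. By (9),
$$\sum_{c_\ell\le T}(c_\ell/T)^m\sim\frac h{h+m}\widetilde N(T),\qquad m\ge0.\tag{22}$$

Pinsker's theorem [17] states that $R_\varepsilon^2\sim\varepsilon^2\sum(1-c_\ell/T)_+$, where $T$ solves $\varepsilon^2\sum c_\ell(T-c_\ell)_+=1$. By (22),
$$(T/T_2)^{2+h}\to(1+h)(2+h)/h,\qquad R_\varepsilon^2\sim\varepsilon^2\widetilde N(T)/(1+h).$$
This is (13).

For detection we use [6, Th. 4.1 and (4.1), (4.2)]. Choose $z$ and $T$ so that $\theta_\ell^2=z(1-c_\ell^2/T^2)_+$ satisfies $\sum\theta_\ell^2=r_\varepsilon^2$ and $\sum c_\ell^2\theta_\ell^2=1$. Put $u^2=\sum\theta_\ell^4/(2\varepsilon^4)$. The theorem states that $\gamma_\varepsilon(r_\varepsilon)=2\Phi(-u/2)+o(1)$, provided that $u\asymp1$ and $\max\theta_\ell^4/\sum\theta_\ell^4\to0$. By (22), the last ratio is $O(1/\widetilde N(T))$, and
$$T^2r_\varepsilon^2\to\frac{4+h}h,\qquad u^2\sim\frac{2+h}{4+h}\,\frac{r_\varepsilon^4}{\varepsilon^4\widetilde N(T)}\sim Q(h)(r_\varepsilon T_4)^{4+h}.$$
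This is (14).

For the converse, assume (C1). By (12), every large $T$ equals $T_\nu(\varepsilon)$ for some small $\varepsilon$. If (13) holds, then (2) gives
$$\liminf_{T\to\infty}\frac{N(KT)}{\widetilde N(T)}\ge1-K^{-2},\qquad\liminf_{T\to\infty}\frac{\widetilde N(T)}{N(T/K)}\ge1-\pi^2K^{-2}.$$
If (14) holds, then (3) with $r_\varepsilon=1/T_4$ gives
$$\liminf_{T\to\infty}\frac{N(KT)}{\widetilde N(T)}\ge(1-K^{-2})^2,\qquad\liminf_{T\to\infty}\frac{\widetilde N(T)}{N(T)}\ge1.$$
Since $\widetilde N$ is slowly varying and $K$ is arbitrary, $N\sim\widetilde N$ in both cases. □

## APPENDIX II: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Let $\psi(u)=e^{-iuH/s}\varphi(u/s)$ be the characteristic function of $(S-H)/s$. We first show that, for every $K$,
$$\int_{|u|\le Khs}|\psi(u)-e^{-u^2/2}|\,du\to0.\tag{23}$$
By [16, Lemma 5.1], applied to partial sums and followed by passage to the limit,
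$$|\psi(u)-e^{-u^2/2}|\le16(M/s)|u|^3e^{-u^2/3},\qquad|u|\le s/(4M).$$
It is therefore enough to prove that $s\int|\varphi(v)|\,dv\to0$, the integral being taken over $1/(4M)\le v\le Kh$.

Let $Y_j'$ be an independent copy of $Y_j$, and put
$$\Delta(v)=\sum_j(1-|\varphi_j(v)|^2)=2\sum_j\mathbf E\sin^2\big(v(Y_j-Y_j')/2\big).$$
Then $|\varphi|^2\le e^{-\Delta}$ and $\Delta(v-v')\le2\Delta(v)+2\Delta(v')$. From $1-\cos x\ge x^2/2-|x|^3/6$ we get
$$\Delta(v)\ge s^2v^2-\tfrac43\Lambda|v|^3\ge\tfrac23s^2v^2,\qquad|v|\le1/(4M).$$
Let $I$ be a closed interval of length $1/(4M)$, and let $v_0$ minimize $\Delta$ on $I$. For $v\in I$,
$$\Delta(v)\ge\Delta(v-v_0)/4\ge s^2(v-v_0)^2/6.$$
Hence $\int_I|\varphi|^{1/2}\le C/s$. Summing over the intervals $[n/(4M),(n+1)/(4M)]$ bounds $s\int|\varphi|$ by a constant times the sum in (8). This proves (23).

For every $\delta>0$ there are continuous integrable functions $k_-\le k\le k_+$ with $|\int k_\pm-1|<\delta$ whose Fourier transforms $\hat k_\pm(v)=\int e^{ivx}k_\pm(x)\,dx$ vanish outside some interval $[-K,K]$; see [14, Lemma 8.5]. Let $y=H+\log x$. Fourier inversion, (23), and $hs\to\infty$ give
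$$hs\,\mathbf Ek_\pm\big(h(y-S)\big)=\frac1{2\pi}\int_{|u|\le Khs}\hat k_\pm\Big(\frac u{hs}\Big)x^{-iu/s}\psi(u)\,du\to\frac{\hat k_\pm(0)}{\sqrt{2\pi}}.$$
Letting $\delta\to0$ and using (7), we obtain (9). □

*Proof of Lemma 2.* Let $c_1k^\alpha\le\log\lambda_k\le c_2k^\alpha$. Comparison with an integral gives $G\asymp h^{-1/\alpha}$. Hence $\mathbf Ee^{h\xi/2}=G(h/2)/G(h)\le C$, and the laws of $h\xi$ are tight.

For fixed $x>0$, the indices with $x\le hk^\alpha\le2x$ have total probability bounded away from zero. Thus every limit law of $h\xi$ charges each interval $[c_1x,2c_2x]$. Its support accumulates at $0$, so it is nondegenerate and nonlattice.

By compactness, $\operatorname{Var}(h\xi)\asymp1$, and for each $u_0>0$ the function $|\chi(hu)|$ stays bounded away from $1$ on $u_0\le|u|\le K$ as $h\to0$. For small $|u|$ we have $|\chi(hu)|^2\le1-u^2\operatorname{Var}(h\xi)+C|u|^3$. This proves (10).

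If $hg_j>\omega$, then $p_je^{hg_j/4}\le Ge^{-\omega/4}\gamma_j^{-h/2}$. Summing gives the first bound in (11). The second follows from (4) and (10). In (5), the first term and the terms with $hg_j\le\omega$ contribute at most $C\omega s^2/h$. The remaining terms contribute $O(h^{-2})$, by the first bound in (11). Since $J\to\infty$, the third bound follows.

Under (C1), $\sum_j\gamma_j^{-h/2}=O(h^{-1/\delta})$, so $\omega\asymp w$. Finally, $dh/dH=-s^{-2}$, and by (5) and (11),
$$\frac d{dH}\log\widetilde N(e^H)=h+\frac1{s^2}\Big(\frac1h+\frac{Z'''}{2Z''}\Big)=O(hw).\qquad\square$$

## APPENDIX III: PROOF OF LEMMA 3

Suppose that $N\sim\widetilde N$, but $\log g_n\ge c\sqrt n$ for infinitely many $n$. All limits are taken along these $n$, and we pass to subsequences freely.

**Choice of the measure.** The sum $\sum_{j\ge n}p_j$ decreases continuously in $h$ from $\infty$ to $0$. Choose $h=h_n$ so that
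$$\sum_{j\ge n}p_j=1/4.$$
Then $h_n\to0$. By (11), $hg_n\le\omega$ for large $n$. Hence $c\sqrt n\le\log g_n\le Cw$, that is,
$$n\le Cw^2.\tag{24}$$
Put $x_j=hg_j/w$ and $\pi_j=\min(p_j,q_j)$. Then $x_j>1$ for $j\ge n$, and
$$\pi_j\le e^{-w|x_j-1|},\qquad\sum_{x_j<1/2}\pi_j\le ne^{-w/2}\to0.\tag{25}$$

For a centre $a_n$ and a scale $b\ge w/h$, let $U_n=(S-a_n)/b$. Its cumulant generating function is
$$\kappa_n(\theta)=Z(h-\theta/b)-Z(h)-\theta a_n/b.$$
By (5) and (11),
$$|(\log\kappa_n'')'(\theta)|\le Cw/(hb),\qquad|\theta|\le w/2.\tag{26}$$
Let $f_n$ be the density of $U_n+\mathcal E/(hb)$. Insert $N\sim\widetilde N$ in (7) at $y=-Z'(h-\theta/b)$. Since $h-\theta/b\sim h$, we get, uniformly for bounded $\theta$,
$$f_n(\kappa_n'(\theta))\sim\frac{\exp\{\kappa_n(\theta)-\theta\kappa_n'(\theta)\}}{\sqrt{2\pi\kappa_n''(\theta)}}.\tag{27}$$

**Case 1: $hs/w\to\infty$.** Take $b=s$ and $a_n=\mathbf ES$. By (26), $\kappa_n''\to1$ locally uniformly. So (27) shows that $f_n\to\Phi'$ pointwise, and hence in $L_1$ by Scheffé's lemma. Consequently,
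$$\frac{|\varphi(u/s)|}{|1-iu/(hs)|}-e^{-u^2/2}\to0\quad\text{uniformly in }u\in\mathbf R.$$
At $v=2\pi h/w$ we have $vs\to\infty$ and $v/h\to0$. Thus $\varphi(v)\to0$.

On the other hand, $vg_j=2\pi x_j$. By (10) and (25),
$$\begin{aligned}
1-|\varphi_j(v)|^2&=p_j^2(1-|\chi(v)|^2)+2p_jq_j\mathbf E\big(1-\cos(2\pi x_j+v\xi)\big)\\
&\le v^2\operatorname{Var}\xi+\pi_j\mathbf E\big(2\pi(x_j-1)+v\xi\big)^2\le Cw^{-2}.
\end{aligned}$$
By (24), $\prod_{j<n}|\varphi_j(v)|\ge c$. Also $\prod_{j\ge n}|\varphi_j(v)|\ge\prod_{j\ge n}(1-2p_j)\ge1/2$. This contradicts $\varphi(v)\to0$.

**Case 2: $hs/w$ is bounded.** Take $b=w/h$. By (4), $\sum_j\pi_jx_j^2\le2s^2/b^2\le C$. With (25) this gives
$$\sum_j\pi_j(1+x_j)\le C.\tag{28}$$
Put $e_j=\mathbb I\{x_j<1\}$, so that $\mathbf P(B_j\ne e_j)=\pi_j$. Take $a_n=\sum_je_j(g_j+\mathbf E\xi)$. Then
$$U_n=V_n+W_n+\frac1b\sum_j(B_j-e_j)\xi_j,$$
where
$$V_n=\sum_j(B_j-e_j)x_j,\qquad W_n=\frac1b\sum_je_j(\xi_j-\mathbf E\xi).$$
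By (10) and (28), the last term of $U_n$ is $O(1/w)$ in $L_1$, and $\mathbf E|V_n|\le C$. The variable $W_n$ is independent of $V_n$. By (10) and (24), its variance is bounded, and the third absolute moments of its terms sum to $O(1/w)$. Along a subsequence, therefore,
$$V_n\Rightarrow V,\qquad U_n\Rightarrow U=V+\tau\mathcal Z,$$
where $\tau\ge0$ and $\mathcal Z$ is standard normal and independent of $V$.

We need three properties of $V$.

(i) $\mathbf P(V=0)>0$. Indeed, $\mathbf P(V_n=0)\ge\prod_j(1-\pi_j)\ge c$ by (28).

(ii) $\mathbf P(V\ge1)>0$. Indeed, $V_n\ge1$ if $B_j=e_j$ for all $j<n$ and $B_j=1$ for some $j\ge n$. This event has probability at least $c(1-e^{-1/4})$.

(iii) If $V\ge0$ a.s., then $\mathbf P(0<V<1)=0$. Indeed, $V_n\le-1/2$ if $B_j=0$ for all $j$ with $x_j\ge1$ and for at least one $j$ with $1/2\le x_j<1$. Since $\mathbf P(V_n\le-1/2)\to0$, relations (25) and (28) force $\sum_{x_j<1}\pi_j\to0$. Hence $V_n\in\{0\}\cup[1,\infty)$ with probability tending to one.

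The numbers $\kappa_n'(0)$ and $\kappa_n''(0)$ are bounded. By (26), $\kappa_n(\theta)\le Ce^{C|\theta|}$ for real $|\theta|\le w/2$. Hence the moment generating functions of $U_n$ converge, locally uniformly in $\mathbf C$, to the entire function $m(\theta)=\mathbf Ee^{\theta U}$, and
$$\log|m(\theta)|\le Ce^{C|\theta|}.\tag{29}$$
Let $\kappa=\log m$ on $\mathbf R$. By (i) and (ii), $U$ is nondegenerate. So $\kappa''>0$, and $\kappa'$ maps $\mathbf R$ onto the interior $I$ of the convex hull of the support of $U$. By (27), $f_n$ converges locally uniformly on $I$. Thus on $I$ the law of $U$ has a positive continuous density $f$, and
$$2\pi\kappa''(\theta)\,f(\kappa'(\theta))^2=m(\theta)^2e^{-2\theta\kappa'(\theta)},\qquad\theta\in\mathbf R.\tag{30}$$

Suppose that $\tau=0$. The atom at $0$ cannot lie in $I$. By (ii), $0$ is then the left endpoint of $I$, and $(0,1)\subset I$. The positivity of $f$ contradicts (iii).

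Suppose that $\tau>0$. Then $f(z)=(2\pi\tau^2)^{-1/2}\mathbf Ee^{-(z-V)^2/(2\tau^2)}$ is entire. With $\kappa'=m'/m$, identity (30) extends to all complex $\theta$ with $m(\theta)\ne0$.

If $m(\theta_0)=0$, then $\kappa'$ has a simple pole at $\theta_0$. So $z=\kappa'(\theta)$ maps a punctured neighbourhood of $\theta_0$ bijectively onto a neighbourhood of infinity. By (30),
$$\big(f(z)e^{\theta_0z}\big)^2=\frac{m(\theta)^2e^{-2(\theta-\theta_0)\kappa'(\theta)}}{2\pi\kappa''(\theta)}\to0,\qquad z\to\infty.$$
Liouville's theorem gives $f\equiv0$, which is impossible.

Thus $m$ has no zeros and $\kappa$ is entire. By (30), $\kappa''$ has no zeros either. By (29) and the Borel–Carathéodory inequality, $\kappa$ is of exponential type, and so is $\kappa''$. Hadamard's theorem gives $\kappa''(\theta)=d_0e^{d_1\theta}$. On the real line $\kappa''\ge\tau^2$, so $d_1=0$. Hence $U$ is normal, and $V$ is normal or constant. This contradicts (i) and (ii), and completes the proof. □

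## APPENDIX IV: ASYMPTOTIC REPRESENTATION OF $Z(h)$

*Proof of Lemma 5.* Let $g(x)=\log(1+e^{w-\mu hx^\beta})$ and $p(x)=(1+e^{\mu hx^\beta-w})^{-1}$. Then $|g'(x)|=\beta\mu hx^{\beta-1}p(x)$. This function is unimodal, because
$$x(\log|g'|)'=\beta-1-\beta\mu hx^\beta(1-p(x))$$
is decreasing. Its maximum on $[1,\infty)$ is $O(h)$ for $\beta\le1$ and $O(h^{1/\beta}w)$ for $\beta>1$. Thus $\int_1^\infty|g''|\to0$, and the trapezoidal rule gives
$$Z(h)=\int_1^\infty g+\frac{g(1)}2+o(1).$$
Since $g=w+o(1)$ on $[0,1]$, we get $Z=F+o(1)$.

Next, $\log(1+e^{w-y})=(w-y)_++O(e^{-|w-y|})$. Therefore
$$(\mu h)^{1/\beta}\int_0^\infty g=\frac1\beta\int_0^\infty\log(1+e^{w-y})\,y^{1/\beta-1}dy=\frac\beta{1+\beta}w^{1+1/\beta}+O(w^{1/\beta-1}).$$
This proves the formula for $Z$. In particular, the convex function $Z$ is regularly varying at $0$ with index $-1/\beta$. The monotone density theorem gives $-hZ'\sim Z/\beta$.

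For $Z''$ we use (4). By (10), the first term contributes $O(J)$ to $h^2Z''$, and $J\le\int_0^\infty p=O((w/h)^{1/\beta})=o(Z)$. The second term contributes $\sum_j\varrho(\mu hj^\beta)$, where
$$\varrho(y)=\frac{(y+h\mathbf E\xi)^2\,e^{y-w}}{(1+e^{y-w})^2}.$$
The function $\varrho$ is log-concave, hence unimodal, and its maximum is $O(w^2)$. So this sum equals
$$\frac1{\beta(\mu h)^{1/\beta}}\int_0^\infty\varrho(y)\,y^{1/\beta-1}dy+O(w^2)\sim\frac{w^{1+1/\beta}}{\beta(\mu h)^{1/\beta}}\sim\frac{1+\beta}{\beta^2}Z.\qquad\square$$
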